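\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\tK}{\widetilde{K}}
\newcommand{\tk}{\widetilde{k}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\tsig}{\widetilde{\sigma}}
\newcommand{\mbar}{\overline{m}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quantum Bayesian Optimization by Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Bayesian optimization} (BO) with a quantum reward oracle admits regret
polylogarithmic in the number $T$ of queries. Dai et al.\ showed this for
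their Q-GP-UCB algorithm with the linear and squared exponential kernels.
However, their analysis and the later one of Hikima et al.\ both go through
the Mercer spectrum of the kernel. We give an elementary proof of the same
regret bounds, about a page and a half long. Once every observation is given
a noise coordinate of its own, the weighted posterior is an orthogonal
projection. The confidence bound is then \emph{the Cauchy--Schwarz
inequality}, and the number of stages is bounded by \emph{evaluating one
finite determinant in two ways}. No eigenvalue estimate, information gain
bound or self-normalized inequality is used. The proof covers centred
estimation errors, which the original proof tacitly assumes. It also covers
arbitrarily biased errors once the unspecified constant of the quantum mean
estimator is doubled. A separate example shows that the theorem can fail if
neither provision is made.
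\end{abstract}

\section{Introduction}
\label{sec:intro}

In \emph{Bayesian optimization} (BO), or \emph{kernelized bandits}, a learner
seeks the maximum of an unknown function in a reproducing kernel Hilbert space
(RKHS) from noisy evaluations \cite{chowdhury,srinivas}. With classical
samples, the worst-case cumulative regret after $T$ evaluations is
$\Omega(\sqrt T)$ \cite{scarlett}. Dai et al.\ \cite{dai} showed that quantum
access to the rewards removes this barrier. Their main result
\cite[Theorem 4]{dai} bounds the regret of the \emph{quantum-Gaussian
process-upper confidence bound} (Q-GP-UCB) algorithm by
$\cO((d\log T)^{3/2}\log(d\log T))$ for the linear kernel in dimension $d$,
and by $\cO((\log T)^{3(d+1)/2}\log((\log T)^{d+1}))$ for the \emph{squared
exponential} (SE) kernel.

Their proof follows the classical theory. It rewrites the posterior with
operators on the feature space, redoes the spectral information gain analysis
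of \cite{vakili} with weights, and adapts the self-normalized inequality of
\cite{chowdhury}. That inequality is needed classically because there are far
more observations than units of information gain. In Q-GP-UCB, the two are
proportional. It is therefore natural to ask: \emph{how much of the classical
theory does the quantum bound need?} We show that elementary linear algebra
and the exponential series are enough. Our contributions are as follows:
\begin{itemize}
\item We describe a run of Q-GP-UCB as Gram--Schmidt orthogonalization of
explicit vectors (Sec.~\ref{sec:projection}). This one description gives the
estimation error, the posterior variance and the exact value of the
exploration parameter. The confidence bound follows in one line
(Sec.~\ref{sec:confidence}).
\item We bound the number of stages directly from the Taylor series of the
kernel (Sec.~\ref{sec:stages}). This proves the theorem of \cite{dai} with its
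own weights, regularizer and exploration parameter, and with the same
dependence on $d$, $T$ and the failure probability (Sec.~\ref{sec:regret}).
\emph{Apps.~\ref{app:projection}--\ref{app:regret} are the entire proof.}
\item We make explicit what the theorem requires of the mean estimator
(Sec.~\ref{sec:algorithm}), and show that some such requirement is necessary
(Sec.~\ref{sec:necessary}).
\end{itemize}

\section{Related Work}
\label{sec:related}

Wan et al.\ \cite{wan} introduced the staged, weighted least squares scheme
for quantum linear bandits. Two ideas that we keep are theirs: a determinant
doubles in every stage, and the length of a stage cancels against its regret
per query. They also bound the estimation errors deterministically, using a
bias--noise decomposition and a trace estimate that loses a factor
$\sqrt d$. Dai et al.\ \cite{dai} extended the scheme to kernels and removed
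this factor by treating the errors as sub-Gaussian. Hikima et al.\
\cite{hikima} addressed the bias of the quantum estimates, and obtained regret
bounds for a UCB algorithm in terms of the decay of the Mercer eigenvalues.
According to \cite{liu2}, their analysis also gives the $d^{3/2}$ dependence
for linear rewards (see \cite[App.~C]{liu1}), and \cite{liu2} proves that this
power of $d$ is optimal. So it is already known that such rates are attainable
with biased estimates. These three analyses \cite{dai,hikima,wan} are the
closest to ours. We dispense with the decomposition and the feature-space
covariance operator of \cite{dai,wan}, and with the spectral input of
\cite{dai,hikima}.

The spectral input is a substantial part of the earlier route. Janz et al.\
\cite{janz} point out that the bounds of \cite{vakili}, on which \cite{dai}
relies, assume uniformly bounded eigenfunctions, and that to their knowledge
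this has not been verified for the SE kernel. They obtain the sharp
information gain rate without that assumption, by Chebyshev approximation on
complex ellipses and integration of the effective dimension. Our stage count
has the same rate and uses neither tool.

The individual devices in our proof are classical. Treating regression as
interpolation in an enlarged space, where the posterior deviation is a
worst-case error, is explained in \cite[Sec.~3.4]{kanagawa}; see
\cite{maddalena} for related bounds under bounded noise. Taylor features of
the SE kernel appear in \cite{cotter}, and splitting features into a head and
a tail is standard \cite{srinivas,vakili}. The identity we use for centred
errors is a form of the least squares recursion used in \cite{dani}. What we
add is the observation that these devices together replace the whole analysis
of Q-GP-UCB.

\section{Problem Setting and Background}

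\subsection{Kernelized Bandits}

Let $\cX\subset\mathbb{R}^d$ be compact, and let $k$ be a continuous kernel on
$\cX$ with $k(x,x)\le1$. The reward function $f$ belongs to the RKHS $H_k$ and
has norm at most $B$. We write $k_x\triangleq k(x,\cdot)$, so that
$f(x)=\ip{f}{k_x}$, and we let $x^*$ be a maximizer of $f$. The linear kernel
is $x^\top x'$ and the SE kernel is $\exp(-\|x-x'\|^2/(2l^2))$. We fix
$T\ge3$ and $\delta\in(0,2/e]$. Logarithms are natural unless a base is shown.

\subsection{Quantum Bandits}

Each input $x$ has a unitary oracle $\cO_x$ which encodes a reward
distribution with mean $f(x)$. One query to $\cO_x$ or its inverse incurs
regret $f(x^*)-f(x)$. The cumulative regret $R_T$ is the total over all
queries made within a budget of $T$. As in \cite{dai}, the algorithm calls the
following subroutine, and nothing else about quantum computation is used.

\begin{lemma}[Quantum Monte Carlo (QMC) \cite{montanaro}; see
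{\cite[Lemma 1]{wan}}]
\label{lem:qmc}
For $\epsilon\in(0,1]$ and $\delta'\in(0,1/e]$, there is an algorithm
$\mathrm{QMC}(\cO_x,\epsilon,\delta')$ whose output is within $\epsilon$ of
$f(x)$ with probability at least $1-\delta'$. Its number of queries is at most
\begin{itemize}
\item $(C_1/\epsilon)\log(1/\delta')$ if the rewards lie in $[0,1]$;
\item $(C_2\sigma/\epsilon)L(8\sigma/\epsilon)\log(1/\delta')$ if their
variance is at most $\sigma^2$ and $\epsilon<4\sigma$.
\end{itemize}
Here $C_1,C_2>1$ are constants and
$L(u)\triangleq(\log_2u)^{3/2}\log_2\log_2u$.
\end{lemma}

The rewards lie in $[0,1]$ everywhere except in
Corollary~\ref{cor:extensions}(a).

\section{Quantum Bayesian Optimization}

This section recalls the algorithm of \cite{dai}.

\subsection{Weighted GP Posterior Distribution}

Suppose that the inputs $x_1,\dots,x_s$ have been evaluated with accuracies
$\epsilon_1,\dots,\epsilon_s$, giving estimates $y_1,\dots,y_s$. Let
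$\lambda\triangleq1+2/T$ and
\[
\tK_s\triangleq\Big[\frac{k(x_\tau,x_{\tau'})}{\epsilon_\tau\epsilon_{\tau'}}
\Big]_{\tau,\tau'\le s},\qquad
\tk_s(x)\triangleq\Big[\frac{k(x_\tau,x)}{\epsilon_\tau}\Big]_{\tau\le s},
\qquad
\tY_s\triangleq\Big[\frac{y_\tau}{\epsilon_\tau}\Big]_{\tau\le s}.
\]
The weighted Gaussian process (GP) posterior has mean and variance
\begin{equation}
\label{eq:posterior}
\tmu_s(x)\triangleq\tk_s(x)^\top(\tK_s+\lambda I)^{-1}\tY_s,\qquad
\tsig_s^2(x)\triangleq k(x,x)-\tk_s(x)^\top(\tK_s+\lambda I)^{-1}\tk_s(x),
\end{equation}
with $\tmu_0=0$ and $\tsig_0^2(x)=k(x,x)$.

\subsection{Q-GP-UCB Algorithm}
\label{sec:algorithm}

Let $\mbar\ge1$ be a deterministic upper bound on the number of stages.
Theorem~\ref{thm:stages} supplies one, and its proof does not depend on the
value of $\mbar$. The exploration parameter is
\[
\beta_s\triangleq B+\sqrt{\log\det(I+\tK_{s-1}/\lambda)+2+2\log(2/\delta)}.
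\]
Stage $s=1,2,\dots$ consists of the following steps.
\begin{enumerate}
\item Select
$x_s\in\arg\max_{x\in\cX}\ \tmu_{s-1}(x)+\beta_s\tsig_{s-1}(x)$.
\item Set $\epsilon_s=\tsig_{s-1}(x_s)/\sqrt\lambda\le1$ and
$N_s=(C_1/\epsilon_s)\log(2\mbar/\delta)$.
\item If $N_1+\dots+N_s>T$ (in particular, if $\epsilon_s=0$), stop.
\item Spend $N_s$ queries to obtain
$y_s=\mathrm{QMC}(\cO_{x_s},\epsilon_s,\delta/(2\mbar))$.
\end{enumerate}
Let $m$ be the number of completed stages. Like \cite{dai}, we do not round
$N_s$; rounding up would at most double it.

\paragraph{The estimation errors.}
Let $z_s\triangleq(y_s-f(x_s))/\epsilon_s$, and let $\cF_{s-1}$ be the history
up to and including the choice of $x_s$. Lemma~\ref{lem:qmc} gives
$\mathbb{P}(|z_s|>1\mid\cF_{s-1})\le\delta/(2\mbar)$, but it does not single
out an estimator or a constant. We prove the theorem in \emph{each} of the
following two cases.
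\begin{itemize}
\item[(A)] \textbf{Arbitrary bias, with a margin:}
$\mathbb{P}(|z_s|>1/2\mid\cF_{s-1})\le\delta/(2\mbar)$.
\item[(B)] \textbf{Centred errors:}
$\mathbb{E}[e^{tz_s}\mathbf{1}\{|z_s|\le1\}\mid\cF_{s-1}]\le e^{t^2/2}$ for
all $t\in\mathbb{R}$.
\end{itemize}
Case (A) is always available. Any estimator from Lemma~\ref{lem:qmc}, run
internally at accuracy $\epsilon/2$, satisfies both (A) and
Lemma~\ref{lem:qmc} with $C_1$ doubled. So case (A) alone gives an
unconditional theorem. Case (B) is the setting of the proof in
\cite[App.~E]{dai}, which takes $z_s$ to be conditionally $1$-sub-Gaussian on
the event $|z_s|\le1$. That step needs $z_s$ to have mean zero, which
Lemma~\ref{lem:qmc} does not provide. We include (B) so that every estimator
covered by the original argument is covered here.

\section{Theoretical Analysis}

\subsection{The Weighted Posterior as a Projection}
\label{sec:projection}

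Enlarge $H_k$ by orthonormal vectors $e_1,e_2,\dots$, all orthogonal to $H_k$.
For $s\le m$, define
\[
v_s\triangleq\frac{k_{x_s}}{\epsilon_s}+\sqrt\lambda\,e_s,\qquad
F_s\triangleq f+\frac1{\sqrt\lambda}\sum_{\tau\le s}z_\tau e_\tau .
\]
Then $\ip{F_s}{v_\tau}=y_\tau/\epsilon_\tau$ for $\tau\le s$. In other words,
\emph{noisy measurements of $f$ are exact measurements of $F_s$}. Let $\Pi_s$
be the orthogonal projection onto $\{v_1,\dots,v_s\}^\perp$, with $\Pi_0=I$
and $F_0=f$.

\begin{lemma}
\label{lem:projection}
For $0\le s\le m$ and $x\in\cX$,
\[
f(x)-\tmu_s(x)=\ip{F_s}{\Pi_sk_x},\qquad
\tsig_s(x)=\|\Pi_sk_x\|,\qquad
\det(I+\tK_s/\lambda)=2^s .
\]
\end{lemma}

The proof is in App.~\ref{app:projection}. By the last identity, the
exploration parameter does not depend on the data:
\begin{equation}
\label{eq:beta}
\beta_{s+1}=B+\sqrt{s\log2+2+2\log(2/\delta)} .
\end{equation}

\subsection{Upper Bound on the Number of Stages}
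\label{sec:stages}

\begin{theorem}
\label{thm:stages}
Suppose that $k(x,x')=\sum_{j\ge1}\phi_j(x)\phi_j(x')$ and that
$\sum_{j>D}\phi_j(x)^2\le T^{-2}$ on $\cX$. Then on every run,
\[
m\le D\log_2(1+T^2)+2 .
\]
In particular, we can take $\mbar=\cO(d\log T)$ for the linear kernel and
$\mbar=\cO((\log T)^{d+1})$ for the SE kernel.
\end{theorem}

Lemma~\ref{lem:projection} builds the determinant one stage at a time, and the
proof of Theorem~\ref{thm:stages} (App.~\ref{app:stages}) builds it one
feature at a time. The features need not be orthogonal in any sense, so the
Taylor series of the kernel can be used. For the SE kernel, the implied
constants depend on $d$ and $\max_{x\in\cX}\|x\|/l$.

\subsection{Confidence Bound}
\label{sec:confidence}

\begin{theorem}
\label{thm:confidence}
In either of the cases (A) and (B), with probability at least $1-\delta$,
\[
|f(x)-\tmu_s(x)|\le\beta_{s+1}\tsig_s(x)\qquad
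\text{for all }0\le s\le m\text{ and }x\in\cX .
\]
\end{theorem}

The proof is in App.~\ref{app:confidence}. By \eqref{eq:beta}, $\beta_{s+1}$
grows like $\sqrt s$, and so does the length of a vector of $s$ bounded
errors. Hence in case (A) no cancellation among the errors is needed.

\subsection{Regret Upper Bound}
\label{sec:regret}

\begin{theorem}[Theorem 4 of \cite{dai}]
\label{thm:regret}
In either of the cases (A) and (B), with probability at least $1-\delta$,
\begin{equation}
\label{eq:regret}
R_T\le4C_1\,m\,\Big(B+\sqrt{m+2+2\log(2/\delta)}\Big)\log\frac{2\mbar}{\delta}.
\end{equation}
Hence, for fixed $B$ and $\delta$, and $\mbar$ as in Theorem~\ref{thm:stages},
\begin{align*}
R_T&=\cO\big(d^{3/2}(\log T)^{3/2}\log(d\log T)\big)&&\text{linear kernel},\\
R_T&=\cO\big((\log T)^{3(d+1)/2}\log((\log T)^{d+1})\big)&&\text{SE kernel}.
\end{align*}
\end{theorem}

The proof (App.~\ref{app:regret}) is the usual optimism argument. The
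dependence on $\delta$ in \eqref{eq:regret} is that of the full expression in
\cite[App.~F]{dai}. The remark at the end of App.~\ref{app:stages} improves
the SE bound by a further factor $(\log\log T)^{3d/2}$.

\subsection{Noise with Bounded Variance and the Mat\'ern Kernel}

The two variants in \cite[Theorems 5 and 7]{dai} follow in the same way
(App.~\ref{app:extensions}). For the Mat\'ern kernel only, we quote a known
bound on unweighted determinants.

\begin{corollary}
\label{cor:extensions}
Fix $B$ and $\delta$. In either of the cases (A) and (B), each of the
following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] Let the reward variance be at most $\sigma^2$, where
$\sigma\ge\sigma_0$ for a fixed $\sigma_0>1/4$, and take $N_s$ from the second
part of Lemma~\ref{lem:qmc}. Then the two rates in Theorem~\ref{thm:regret}
hold with an additional factor $\sigma L(8\sigma T)$.
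\item[(b)] For the Mat\'ern-$\nu$ kernel on $\cX\subseteq[0,1]^d$, we can take
$\mbar=\cO(T^{2d/(2\nu+d)})$, and then $R_T=\cO(T^{3d/(2\nu+d)}\log T)$.
\end{itemize}
\end{corollary}

\subsection{Necessity of a Condition on the Estimator}
\label{sec:necessary}

The constant $\log2$ in \eqref{eq:beta} is smaller than $1$, so errors of
almost full size and equal sign can exceed the confidence width. The next
result (proof in App.~\ref{app:example}) shows that the theorem of \cite{dai}
cannot be read as a statement about every estimator permitted by
Lemma~\ref{lem:qmc}. It plays no part in the proof of
Theorem~\ref{thm:regret}.

\begin{proposition}
\label{prop:example}
Fix $\delta$. There is an estimator satisfying the first part of
Lemma~\ref{lem:qmc} with the following property. For infinitely many $T$,
there is a linear instance with $B=1$ and $d=\cO(\log T)$ on which Q-GP-UCB
has $R_T\ge T^{1/3}/12$ with probability at least $1-\delta/2$.
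\end{proposition}

\section{Conclusion}

We have derived the regret bounds of Q-GP-UCB from one projection, one finite
determinant and the exponential series. A limitation is that the argument
relies on every stage doubling the determinant, so it does not shorten the
analysis of classical GP-UCB. It also leaves the exponent $3(d+1)/2$ unchanged
and does not decide whether that exponent is optimal.

\begin{thebibliography}{99}
\small
\bibitem{chowdhury} S.~R. Chowdhury and A.~Gopalan. On kernelized multi-armed
bandits. In \emph{Proc.\ ICML}, 2017.
\bibitem{cotter} A.~Cotter, J.~Keshet, and N.~Srebro. Explicit approximations
of the Gaussian kernel. arXiv:1109.4603, 2011.
\bibitem{dai} Z.~Dai, G.~K.~R. Lau, A.~Verma, Y.~Shu, B.~K.~H. Low, and
P.~Jaillet. Quantum Bayesian optimization. In \emph{Proc.\ NeurIPS}, 2023.
arXiv:2310.05373.
\bibitem{dani} V.~Dani, T.~P. Hayes, and S.~M. Kakade. Stochastic linear
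optimization under bandit feedback. In \emph{Proc.\ COLT}, 2008.
\bibitem{hikima} Y.~Hikima, K.~Murao, S.~Takemori, and Y.~Umeda. Quantum
kernelized bandits. In \emph{Proc.\ UAI}, PMLR 244:1640--1657, 2024.
\bibitem{janz} D.~Janz, A.~Akhavan, and A.~B. Tsybakov. Maximum effective
dimension and information gain. arXiv:2608.24450, 2026.
\bibitem{kanagawa} M.~Kanagawa, P.~Hennig, D.~Sejdinovic, and B.~K.
Sriperumbudur. Gaussian processes and kernel methods: A review on connections
and equivalences. arXiv:1807.02582, 2018.
\bibitem{liu1} M.~Liu, Z.~Li, and J.~C.~S. Lui. Quantum multi-armed bandits
and linear bandits: Lower bounds and algorithms. arXiv:2608.14319, 2026.
\bibitem{liu2} M.~Liu, Z.~Li, and J.~C.~S. Lui. Regret bounds for quantum
linear bandits. arXiv:2611.15237, 2026.
\bibitem{maddalena} E.~T. Maddalena, P.~Scharnhorst, and C.~N. Jones.
Deterministic error bounds for kernel-based learning techniques under bounded
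noise. arXiv:2008.04005, 2020.
\bibitem{montanaro} A.~Montanaro. Quantum speedup of Monte Carlo methods.
\emph{Proc.\ R.\ Soc.\ A}, 471:20150301, 2015.
\bibitem{scarlett} J.~Scarlett, I.~Bogunovic, and V.~Cevher. Lower bounds on
regret for noisy Gaussian process bandit optimization. In \emph{Proc.\ COLT},
2017.
\bibitem{srinivas} N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: No regret and
experimental design. In \emph{Proc.\ ICML}, 2010.
\bibitem{vakili} S.~Vakili, K.~Khezeli, and V.~Picheny. On information gain
and regret bounds in Gaussian process bandits. In \emph{Proc.\ AISTATS}, 2021.
\bibitem{wan} Z.~Wan, Z.~Zhang, T.~Li, J.~Zhang, and X.~Sun. Quantum
multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets.
In \emph{Proc.\ AAAI}, 2023. arXiv:2205.14988.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:projection}}
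\label{app:projection}

The vectors $v_1,\dots,v_s$ have the invertible Gram matrix
$\tK_s+\lambda I$, and $I-\Pi_s$ is the projection onto their span. So for any
vectors $g$ and $h$,
\[
\ip{g}{\Pi_sh}=\ip{g}{h}
-[\ip{g}{v_\tau}]_{\tau\le s}^\top\,(\tK_s+\lambda I)^{-1}\,
[\ip{h}{v_\tau}]_{\tau\le s}.
\]
We have $[\ip{k_x}{v_\tau}]_{\tau\le s}=\tk_s(x)$,
$[\ip{F_s}{v_\tau}]_{\tau\le s}=\tY_s$ and $\ip{F_s}{k_x}=f(x)$. Taking
$h=k_x$, with $g=F_s$ and then $g=k_x$, gives the first two identities by
\eqref{eq:posterior}.

The vector $e_\tau$ is orthogonal to $H_k$ and to $v_1,\dots,v_{\tau-1}$.
Hence the $\tau$-th Gram--Schmidt vector
\begin{equation}
\label{eq:gs}
w_\tau\triangleq\Pi_{\tau-1}v_\tau
=\frac{\Pi_{\tau-1}k_{x_\tau}}{\epsilon_\tau}+\sqrt\lambda\,e_\tau
\end{equation}
is a sum of two orthogonal vectors. Both have length $\sqrt\lambda$, by the
choice of $\epsilon_\tau$. A Gram determinant is the product of the squared
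Gram--Schmidt lengths, so $\det(\tK_s+\lambda I)=(2\lambda)^s$. \qed

\section{Proof of Theorem~\ref{thm:stages}}
\label{app:stages}

Since $N_s\ge1/\epsilon_s$, we have
$\sum_{s\le m}\epsilon_s^{-2}\le(\sum_{s\le m}N_s)^2\le T^2$. Write
\[
\tK_m/\lambda=\sum_jc_jc_j^\top,\qquad
c_j\triangleq\big[\phi_j(x_s)/(\sqrt\lambda\,\epsilon_s)\big]_{s\le m}
\in\mathbb{R}^m .
\]
Then $\|c_j\|^2\le T^2$ because $\phi_j(x)^2\le k(x,x)\le1$, and
$\sum_{j>D}\|c_j\|^2\le1$ by hypothesis. For a matrix $A\succeq I$,
\[
\det(A+cc^\top)=(1+c^\top A^{-1}c)\det A\le(1+\|c\|^2)\det A .
\]
Add the terms $c_jc_j^\top$ to $I$ one at a time. By
Lemma~\ref{lem:projection} and continuity of the determinant,
\[
2^m=\det(I+\tK_m/\lambda)\le\prod_j(1+\|c_j\|^2)\le e\,(1+T^2)^D .
\]
This proves the bound on $m$.

For the linear kernel, take the $d$ coordinates as features, so that $D=d$.

For the SE kernel, expanding $\exp(x^\top x'/l^2)$ gives the features
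\[
\phi_\alpha(x)=e^{-\|x\|^2/(2l^2)}\,\frac{(x/l)^\alpha}{\sqrt{\alpha!}},
\qquad\alpha\in\{0,1,2,\dots\}^d .
\]
Let $t=\|x\|^2/l^2$, and let $\rho$ be its maximum on $\cX$. By the
multinomial theorem and $(n+i)!\ge n!\,i!$,
\[
\sum_{|\alpha|\ge n}\phi_\alpha(x)^2
=e^{-t}\sum_{i\ge0}\frac{t^{n+i}}{(n+i)!}
\le\frac{t^n}{n!}\le\Big(\frac{e\rho}{n}\Big)^n .
\]
This is at most $T^{-2}$ for $n=\lceil\max\{e^2\rho,\,2\log T\}\rceil$. At
most $n^d$ multi-indices have $|\alpha|<n$, so we can take
$D\le n^d=\cO((\log T)^d)$. \qed

\medskip\noindent\emph{Remark.} For large $T$, the choice
$n=\lceil3\log T/\log\log T\rceil$ also works, because then
$(e\rho/n)^n\le T^{-3+o(1)}$. It gives
$m=\cO((\log T)^{d+1}/(\log\log T)^d)$.

\section{Proof of Theorem~\ref{thm:confidence}}
\label{app:confidence}

By Lemma~\ref{lem:projection} and the Cauchy--Schwarz inequality,
$|f(x)-\tmu_s(x)|\le\|\Pi_sF_s\|\,\tsig_s(x)$. It remains to show that
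$\|\Pi_sF_s\|\le\beta_{s+1}$.

\paragraph{Case (A).}
There are at most $\mbar$ stages, so with probability at least $1-\delta/2$
all $|z_\tau|$ are at most $1/2$. Then \eqref{eq:beta} gives
\[
\|\Pi_sF_s\|^2\le\|F_s\|^2\le B^2+s/4\le\beta_{s+1}^2 .
\]

\paragraph{Case (B).}
Let $a_\tau\triangleq(f(x_\tau)-\tmu_{\tau-1}(x_\tau))/\epsilon_\tau$, which
is $\cF_{\tau-1}$-measurable. For $\tau\le s$, the vector $F_s-F_{\tau-1}$ is
orthogonal to $\Pi_{\tau-1}k_{x_\tau}$. So \eqref{eq:gs} and
Lemma~\ref{lem:projection} give $\ip{F_s}{w_\tau}=a_\tau+z_\tau$. By
Pythagoras' theorem,
\[
\|\Pi_sF_s\|^2=\|F_s\|^2-\sum_{\tau\le s}\frac{(a_\tau+z_\tau)^2}{2\lambda}
=\|f\|^2+\frac1\lambda\sum_{\tau\le s}
\Big(\frac{z_\tau^2}2-a_\tau z_\tau-\frac{a_\tau^2}2\Big).
\]
By (B), the process
$M_s\triangleq\prod_{\tau\le\min(s,m)}\mathbf{1}\{|z_\tau|\le1\}\,
e^{-a_\tau z_\tau-a_\tau^2/2}$
is a nonnegative supermartingale with $M_0=1$. Ville's maximal inequality for
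such processes gives $\mathbb{P}(\sup_sM_s\ge2/\delta)\le\delta/2$. Also, all
$|z_\tau|$ are at most $1$ except with probability $\delta/2$. Outside these
two events,
\[
\|\Pi_sF_s\|^2\le B^2+s/2+\log(2/\delta)\le\beta_{s+1}^2
\]
for every $s\le m$, by \eqref{eq:beta} and $1/2<\log2$. \qed

\section{Proof of Theorem~\ref{thm:regret}}
\label{app:regret}

On the event of Theorem~\ref{thm:confidence}, the choice of $x_s$ gives
\[
f(x^*)\le\tmu_{s-1}(x^*)+\beta_s\tsig_{s-1}(x^*)
\le\tmu_{s-1}(x_s)+\beta_s\tsig_{s-1}(x_s)
\le f(x_s)+2\beta_s\sqrt\lambda\,\epsilon_s .
\]
Since $\sqrt\lambda\le2$, the regret of stage $s$ is at most
$4\beta_s\epsilon_sN_s=4C_1\beta_s\log(2\mbar/\delta)$. Summing over $s\le m$
and using \eqref{eq:beta} proves \eqref{eq:regret}.
Theorem~\ref{thm:stages} then gives the two rates. (Spending any leftover
budget on $x_{m+1}$ would add at most one more such term.) \qed

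\section{Proof of Corollary~\ref{cor:extensions}}
\label{app:extensions}

\emph{(a)} On $[8\sigma_0,\infty)$, the function $L$ is positive and
increasing, and $L(2u)/L(u)$ is bounded. So case (A) is again available after
$C_2$ is enlarged by a constant factor. Moreover, $N_s\ge c/\epsilon_s$ with
$c=\min\{1,\sigma_0L(8\sigma_0)\}$. Hence
$\sum_{s\le m}1/\epsilon_s\le T/c$, and App.~\ref{app:stages} applies with
$T/c$ in place of $T$. Apps.~\ref{app:projection} and \ref{app:confidence} are
unchanged. In App.~\ref{app:regret}, the constant $C_1$ is replaced by
$C_2\sigma L(8\sigma/\epsilon_s)\le C_2\sigma L(8\sigma T/c)
=\cO(\sigma L(8\sigma T))$.

\emph{(b)} By \cite[Corollary 7]{janz}, the Mat\'ern-$\nu$ kernel matrix $K$
of any $n$ points of $[0,1]^d$, with repetitions allowed, satisfies
$\log\det(I+K/\lambda)\le C(n/\lambda)^{d/(2\nu+d)}$ for a constant $C$
depending only on the kernel and $d$. Apply this to the list that repeats each
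$x_s$ exactly $n_s=\lceil\epsilon_s^{-2}\rceil\le2\epsilon_s^{-2}$ times, so
that $n\le2T^2$. Choose $g_s\in\mathbb{R}^m$ with
$g_s^\top g_{s'}=k(x_s,x_{s'})/\lambda$. Using
$\det(I+GG^\top)=\det(I+G^\top G)$ twice,
\[
2^m=\det\Big(I+\sum_s\epsilon_s^{-2}g_sg_s^\top\Big)
\le\det\Big(I+\sum_sn_sg_sg_s^\top\Big)=\det(I+K/\lambda).
\]
Thus $m=\cO(T^{2d/(2\nu+d)})$, and \eqref{eq:regret} gives the claim. \qed

\section{Proof of Proposition~\ref{prop:example}}
\label{app:example}

\paragraph{The estimator.}
Run QMC at accuracy $\epsilon/200$ to get $\hat y$, and use one more query to
draw a reward sample $y$. Return $y-0.99\epsilon$ if
$|y-\hat y|\le\epsilon/200$, and return $\hat y$ otherwise. When the inner
call succeeds, the error is at most $\epsilon$. So the first part of
Lemma~\ref{lem:qmc} holds with the constant $201C_1$. If the rewards are
noiseless, a successful call returns exactly $f(x)-0.99\epsilon$. We work on
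the event that all inner calls succeed, which has probability at least
$1-\delta/2$.

\paragraph{The instance.}
Let $n$ be a large multiple of $10$, and set
\[
d=n+1,\qquad T=2^{0.3n},\qquad\eta=2^{-0.2n},\qquad
b=\tfrac12\sqrt{3/(n\log2)} .
\]
Let $u_0,\dots,u_n$ be the standard basis and
$\bar u=n^{-1/2}\sum_{i\ge1}u_i$. The rewards are noiseless, with
$f(x)=(\frac12u_0+\frac34\bar u)^\top x$. The arms are $u_0$, the \emph{side
arms} $bu_1,\dots,bu_n$, and $x^*=(1-\eta)u_0+\eta\bar u$. All rewards lie in
$[0,1]$, and every arm other than $x^*$ has regret at least $\eta/4$. Take
$\mbar=\cO(n^2)$ from Theorem~\ref{thm:stages}. We show by induction that
$x^*$ is never selected.

Suppose that $x^*$ has not been selected before stage $s$. Write $\tmu$ and
$\tsig$ for the current posterior on $\mathbb{R}^d$, and let
$U=\tmu+\beta_s\tsig$. All arms played so far lie on coordinate axes. So the
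axes are updated separately, $\tmu$ is linear, and
$\tsig^2(x)=\sum_i(u_i^\top x)^2\tsig^2(u_i)$. A stage on an arm halves its
variance and replaces its mean by the average of that mean and the new
estimate. Hence an arm $x$ that has been played in $j$ stages satisfies
\[
\tsig(x)=2^{-j/2}\|x\|,\qquad
\tmu(x)=(1-2^{-j})f(x)-\frac{0.99}{\sqrt\lambda}\,h_j\,\tsig(x),\qquad
h_j\triangleq\sum_{i=1}^j2^{-i/2}<2.5 .
\]
By \eqref{eq:beta}, $\beta_s\ge3$ and $\beta_s=\sqrt{s\log2}+\cO(1)$. With $j$
denoting the number of plays of the arm in question, it follows that
\begin{equation}
\label{eq:indices}
\tfrac12\le U(u_0)\le\tfrac12+\beta_s2^{-j/2},\qquad
U(bu_i)=\tfrac12\sqrt{3s/(2^jn)}+o(1),
\end{equation}
where $o(1)$ is uniform in $s$ and $j$ as $n\to\infty$. The same formulas hold
at all earlier stages.

The $j$-th play of $u_0$ costs at least $2^{(j-1)/2}$ queries, so $u_0$ has at
most $0.6n+1$ plays. By \eqref{eq:indices}, a side arm with four plays is not
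selected in any stage up to $5n$. Therefore $s\le4.6n+2$, and every side arm
has at most four plays. There are two cases.

\paragraph{Some side arm has fewer than four plays.}
Consider any stage $s'\le s$ at which $u_0$ has at least $0.35n$ plays, and
let $j\le3$ be the least number of plays of a side arm at that time. Then
$s'\ge(j+0.35)n$, and $3(j+0.35)/2^j\ge1.05$. By \eqref{eq:indices}, that side
arm is preferred to $u_0$. So $u_0$ has at most $0.35n+1$ plays, and
$\tsig(u_0)\ge2^{-0.175n-1}$. For large $n$ we also have $\tmu(u_i)\le0$ for
all $i\ge1$, and hence $\tmu(\bar u)\le0$. Using $\tsig(\bar u)\le1$ and
$\sqrt{p^2+q^2}\le p+q^2/(2p)$,
\[
U(x^*)\le(1-\eta)U(u_0)+\frac{\beta_s\eta^2}{\tsig(u_0)}
=(1-\eta)U(u_0)+o(\eta)<U(u_0).
\]

\paragraph{Every side arm has four plays.}
Now $\tsig(\bar u)=1/4$, and
\[
U(\bar u)\le\tfrac14\big(\sqrt{4.6\log2}-0.99\,h_4\big)\sqrt n+\cO(1)<0,
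\]
because $\sqrt{4.6\log2}<1.786$ and $0.99\,h_4>1.792$. Since $U$ is convex,
$U(x^*)\le(1-\eta)U(u_0)+\eta U(\bar u)<U(u_0)$.

\medskip
In both cases $x^*$ is not selected, which completes the induction. Finally,
let $S=\sum_{s\le m}N_s$. The first play of an arm costs $o(T)$ queries, and
each later play costs $\sqrt2$ times the preceding one. The stopping rule
therefore gives $T<S+\max\{\sqrt2S,\,o(T)\}$, so $S\ge T/3$. Hence
$R_T\ge\eta T/12=T^{1/3}/12$. \qed

\end{document}
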